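\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal D}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\hat{\widehat}
\def\tilde{\widetilde}

\title{\bf Polynomial-Time Angle-based Learning of Many-Stage Treatment Regimes with Censored Data under Weak Stagewise Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct search for a dynamic treatment regime maximizes an inverse probability weighted estimate of survival and needs no outcome model. With $M$ stages and $K$ treatments, however, the weights have variance of order $K^M$, and the search is a nonconvex problem in all $M$ rules. We remove both obstacles for randomized trials with independent censoring, provided that each treatment changes the next transition of a possibly hidden health process by at most $\Lambda/M$ in chi-square divergence. This holds when treatments act on the bounded drift and jump intensities of a nondegenerate jump diffusion, and it allows effects that never fade. Fix $\Lambda$, $K$, the feature dimension, the censoring level and an accuracy $\varepsilon$. We attain expected regret $\varepsilon$ relative to the best angle-based regime that is linear in covariate features, using $O(M^{k+1})$ patients enrolled in three batches and $O(M^{k+2})$ arithmetic operations. Here $k=(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$, and the class may be misspecified. No sequential design improves the leading term of the sample size exponent. For $\varepsilon\le1/32$, no polynomial sample size suffices if $\Lambda$ is unbounded. Under uniform randomization, exhaustive search attains the same leading exponent, and a polynomial-time method attains twice that exponent. The constants in the algorithms are very large.
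\end{abstract}

\section{Introduction}\label{sec:1}

A patient with a chronic disease may have a treatment reconsidered at every visit. A dynamic treatment regime (DTR) gives one rule for each of these decisions, and a natural goal is to choose the rules that maximize the probability of surviving past a target time. Direct search does so by maximizing a weighted estimate of this probability over a class of regimes \citep{zhao,jiang}. \citet{xue} extended this approach to any number $M$ of stages and $K$ of treatments. They combined a weighted Kaplan--Meier estimator with the angle-based coding of \citet{zhangliu}, and they fitted all rules simultaneously. Their aim was a method for long-term treatment that avoids outcome models and is computationally efficient.

Two obstacles stand in the way when $M$ is large. The first is statistical. Under uniform randomization, a patient follows a given regime throughout with probability $K^{-M}$. General guarantees for direct search carry a factor of this size \citep{kearns}, and \citet{xue} list the use of patients who deviate from the regime as a problem for future work. The second obstacle is computational. The simultaneous objective is not concave. The Fisher consistent surrogates of \citet{laha24,laha25} are not concave either, and their regret bounds assume a small optimization error. Backward induction is easier to compute, but it need not find the best regime in a misspecified class \citep{sakaguchi}.

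Some structure is needed to avoid these costs. For partially observed processes, \citet{hu} use mixing, and \citet{zhangjiang} use conditions under which the observations reveal enough about the hidden state. Closer to our approach are Taylor expansions of the value around the randomization policy \citep{tang,farias,johari}. The remainder bound of \citet{farias} at order $k$ is proportional to $(M\delta)^{k+1}$, where $\delta$ bounds the total variation effect of one treatment on the next state. If treatment shifts the drift of a diffusing biomarker over a fixed follow-up period, then $\delta$ has order $M^{-1/2}$ and this bound diverges. These works evaluate given policies or improve them locally. They do not find the best regime in a class.

In this paper, we measure the effect of one treatment by chi-square divergence and assume that it is at most $\Lambda/M$. This is the scale produced by dividing a fixed period into $M$ stages, for diffusions as well as jumps. We do not assume mixing, an observed state, smoothness in the covariates, or a correctly specified class of rules.

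Our main contributions are as follows. First, we give a method that comes within $\varepsilon$ of the \emph{global} optimum over the angle-based class, with sample size and running time polynomial in $M$ when the other parameters are fixed. We know of no earlier guarantee of this kind for simultaneous direct search. Second, we prove lower bounds for all sequential designs. They show that the sample size exponent of our method is optimal to leading order as $\varepsilon\to0$, and that a divergence of order $1/M$ is exactly the threshold for polynomial sample size. Third, we determine the dependence of the minimax sample size on the horizon, up to a universal power, for all $1\le\Lambda\le M$. For fixed $\Lambda$ and $M\asymp(\log n)^\alpha$ with $\alpha\ge1$, the minimax regret is $n^{-1/(2\alpha)+o(1)}$.

Several ingredients come from elsewhere. Our truncated weight has the algebraic form used in the Taylor expansions above and by \citet{cortez} for interference of known low order. The reduction of a polynomial to a few linear summaries is related to approximation schemes for dense constraint satisfaction \citep{frieze,vega}, to active subspaces \citep{constantine}, and to the low-complexity gradients of \citet{chatterjee}. We trim lists as in \citet{ibarra}. The planted instances in our lower bound resemble those for polynomial bandits \citep{huang}.

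Section \ref{sec:2} gives the setting. Section \ref{sec:3} expands the survival function in angle-based coordinates. Section \ref{sec:4} states the results, Section \ref{sec:5} gives the algorithm, and Section \ref{sec:6} discusses limitations. The proofs are in the supplementary material at the end of the paper.

\section{Background and notations}\label{sec:2}

Write $[M]=\{1,\dots,M\}$. Let $0=t_0<\dots<t_M=\tau$, where $\tau$ is the target time. Treatment $A_m\in[K]$, with $K\ge2$, is assigned at time $t_{m-1}$. Let $L_m$ be the complete health history at that time, observed or not, with values in a standard Borel space. It determines $L_1,\dots,L_{m-1}$, the observed covariate history $H_m$, and whether the survival time $T$ exceeds $t_{m-1}$. Given all earlier states and treatments,
\[
L_{m+1}\sim P_m(\cdot\mid L_m,A_m).
\]
The final state $L_{M+1}$ determines $T\wedge\tau$ and $U=I(T>\tau)$. The state is frozen after death. So far this is only notation, since $L_{m+1}$ could record $A_m$.

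As in \citet{xue}, the censoring time $C$ is independent of the health process and the treatments. We observe $Y=T\wedge C$ and $\Delta=I(T\le C)$, and we observe $(H_m,A_m)$ when $Y>t_{m-1}$. For notational purposes, the process and the randomization continue unobserved after $Y$. Put
\[
G=P(C\ge\tau)>0,\qquad \tilde U=U\,I(C\ge\tau)=I(Y>\tau)+I(Y=\tau,\Delta=0).
\]
A patient with $\tilde U=1$ is observed at all stages.

A regime $d=(d_1,\dots,d_M)$ sets $A_m=d_m(H_m)$, and $S(d)$ denotes $P(T>\tau)$ under $d$. Let $\bm V_1,\dots,\bm V_K\in\mathbb R^{K-1}$ be the unit vertices of a regular simplex centered at zero, so that $\ip{\bm V_a}{\bm V_b}=-1/(K-1)$ for $a\ne b$. Let $\phi_m(H_m)\in\mathbb R^p$ be given features whose first coordinate is $1$. The angle-based class is $\D=\D_1\times\dots\times\D_M$, where
\[
\D_m=\Big\{h\mapsto\mathop{\rm argmax}_{a\in[K]}\ip{\bm V_a}{\Theta\phi_m(h)}:\ \Theta\in\mathbb R^{(K-1)\times p}\Big\}
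\]
and ties go to the smallest index. Each stage has its own parameter. The regret is
\[
\Reg(\hat d)=\sup_{d\in\D}S(d)-S(\hat d).
\]

In a \emph{uniform trial}, all treatments are drawn independently and uniformly. Expectations over one patient refer to this trial unless stated otherwise. In a \emph{sequential trial}, $n$ patients are enrolled in turn. Each treatment may then depend in any randomized way on the observed records of earlier patients and the observed history of the current patient.

\section{Truncated angle-based weighting method}\label{sec:3}

\subsection{Expansion of the survival function under a regime}

Inverse probability weighting gives
\begin{equation}\label{ipw}
S(d)=E\Big\{U\prod_{m=1}^M(1+Z^d_m)\Big\},\qquad
Z^d_m=K\,I\{A_m=d_m(H_m)\}-1.
\end{equation}
Note that $Z_m^d=(K-1)\ip{\bm V_{A_m}}{\bm V_{d_m(H_m)}}$ is a multiple of the cosine between the received and recommended treatments. Expanding the product yields
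\[
S(d)=\sum_{J\subseteq[M]}\mu_J(d),\qquad \mu_J(d)=E\Big(U\prod_{m\in J}Z^d_m\Big).
\]
We keep the interactions among at most $k$ stages, and define
\[
S_k(d)=\sum_{1\le|J|\le k}\mu_J(d),\qquad
W_k^d=\sum_{1\le|J|\le k}\prod_{m\in J}Z^d_m,\qquad
D_k=\sum_{j=1}^k\binom Mj(K-1)^j .
\]
The weight $W_k^d$ may be negative, and it does not discard a patient who deviates from $d$. It is a sum of elementary symmetric polynomials and takes $O(Mk)$ operations to compute. With $\mathbb P_n$ the sample mean, $\mathbb P_n(\tilde UW_k^d)$ is unbiased for $GS_k(d)$. Our first estimator, which does not require knowledge of $G$, is
\begin{equation}\label{erm}
\hat d_k\in\mathop{\rm argmax}_{d\in\D}\ \mathbb P_n(\tilde UW_k^d).
\end{equation}

\subsection{Linear summaries of multicategory regimes}\label{sec:32}

Solving \eqref{erm} by enumeration takes time exponential in $M$. To avoid this, suppose that each $\D_m$ has been replaced by a list of $Q$ rules $r_{m1},\dots,r_{mQ}$. Write $Z_{mq}=K\,I\{A_m=r_{mq}(H_m)\}-1$, and for $y\in\mathbb R^{MQ}$ define
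\begin{equation}\label{Phi}
\Phi(y)=E\Big\{U\prod_{m=1}^M\Big(1+\sum_{q=1}^Qy_{mq}Z_{mq}\Big)\Big\}.
\end{equation}
Let $\Phi_j$ be the homogeneous part of degree $j$ of this polynomial. We call $d$ a \emph{listed regime} if it picks one rule from each list, and we let $e(d)\in\{0,1\}^{MQ}$ indicate its picks. Then $S_k(d)=\sum_{j=1}^k\Phi_j(e(d))$.

For a vector $x$ of independent uniform signs, put
\begin{equation}\label{vj}
v_j(x)=M^{j/2}\nabla\Phi_j(x),\qquad 1\le j\le k.
\end{equation}
We will show that $S_k(d)$ is nearly determined by the inner products of $e(d)$ with a bounded number of draws of these vectors. It then suffices to compare one regime for each approximate value of the inner products.

The vectors \eqref{vj} can be measured in a trial. If $\|y\|_\infty\le1/(2KQ)$, then
\begin{equation}\label{tilt}
\pi^y_m(a\mid h)=\frac1K\Big(1+\sum_{q=1}^Qy_{mq}\big[K\,I\{a=r_{mq}(h)\}-1\big]\Big)
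\end{equation}
sums to one over $a$ and is at least $1/(2K)$. The value $\Phi(y)$ is the survival probability when treatments are randomized with these probabilities.

\section{Theory}\label{sec:4}

Let $\bar P_m(\cdot\mid l)=K^{-1}\sum_aP_m(\cdot\mid l,a)$, and write $\chi^2(P\|P')=\int(dP/dP'-1)^2dP'$. Throughout, $\Lambda\ge1$, and $c_1,c_2,c_3$ are positive universal constants.

\begin{condition}\label{cond}
For all $m$, $l$ and $a$, $\ \chi^2\{P_m(\cdot\mid l,a)\,\|\,\bar P_m(\cdot\mid l)\}\le\Lambda/M$.
\end{condition}

Condition \ref{cond} says that the course of health during one stage reveals little about the treatment given in that stage. It places no limit on how long an effect lasts or how effects interact. It is vacuous when $\Lambda=(K-1)M$.

To verify it, let $\mathrm h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Since $P_m(\cdot\mid l,a)\le K\bar P_m(\cdot\mid l)$ and $\mathrm h^2$ is convex, the divergence in Condition \ref{cond} is at most $4K$ times the largest $\mathrm h^2$ between two treatments. Now let the stages have equal length, and let health follow a well-posed, possibly path-dependent jump diffusion. Suppose that its invertible volatility $\Sigma$ does not depend on the current treatment, that its drifts satisfy $\|\Sigma^{-1}(b_a-b_{a'})\|\le b_0$, and that its total jump intensity, including death, is at most $\lambda_0$. Changing the drift over one stage gives $\mathrm h^2\le b_0^2\tau/(2M)$ by Girsanov's theorem. Changing the intensities gives $\mathrm h^2\le4\lambda_0\tau/M$ by coupling until the first jump. By the triangle inequality, Condition \ref{cond} holds for every $M$ once $\Lambda\ge4K(b_0^2+8\lambda_0)\tau$.

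Define
\[
b_k=\Big(\sum_{j>k}\frac{\Lambda^j}{j!}\Big)^{1/2}\quad(k\ge1),\qquad k_\varepsilon=\min\{k\ge1:b_k\le\varepsilon/2\},\qquad \ell=\log(1/\varepsilon).
\]
The integer $k_\varepsilon$ does not depend on $M$. For fixed $\Lambda$, Stirling's formula gives $k_\varepsilon=(2+o(1))\ell/\log\ell$ as $\varepsilon\to0$. Our upper bounds rest on the following inequality.

\begin{lemma}\label{key}
Under Condition \ref{cond}, every regime $d$ satisfies
\[
\sum_{J\ne\emptyset}(M/\Lambda)^{|J|}\mu_J(d)^2\le\frac14,
\qquad\text{and hence}\qquad
|S(d)-E(U)-S_k(d)|\le\frac{b_k}2\,I(k<M).
\]
\end{lemma}

Our main result follows. An operation is an arithmetic operation or comparison on real numbers, a random draw, or the evaluation of a feature.

\begin{theorem}\label{main}
Fix $\varepsilon\in(0,1)$, $\Lambda$, $K$, $p$ and $G_0\in(0,1]$, and let $k=k_\varepsilon$. There is a constant $c$, depending only on these five numbers, with the following property. For every $M$, both versions of the algorithm in Section \ref{sec:5} return $\hat d\in\D$ with $E\,\Reg(\hat d)\le\varepsilon$ whenever Condition \ref{cond} holds and $G\ge G_0$.
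\begin{enumerate}
\item[(a)] Version (a) uses a sequential trial in three batches, with at most $cM^{k+1}$ patients and $cM^{k+2}$ operations.
\item[(b)] Version (b) uses a uniform trial, with at most $cM^{2k}$ patients and $cM^{2k+1}$ operations.
\end{enumerate}
\end{theorem}

In both versions the running time is proportional to the number of scheduled patient visits. If computation is unrestricted, a uniform trial needs fewer patients than in part (b), and the dependence on all parameters is explicit.

\begin{theorem}\label{upper}
Under Condition \ref{cond}, in a uniform trial, the estimator \eqref{erm} satisfies, for every $k\ge1$,
\[
E\,\Reg(\hat d_k)\le c_1\Big\{\frac{D_k\,MKp\log(nK^2)}{nG}\Big\}^{1/2}+b_k\,I(k<M).
\]
\end{theorem}

The lower bound allows any design, unlimited computation, and outputs outside $\D$.

\begin{theorem}\label{lower}
Let $1\le\Lambda\le M$ and $k\in[M]$, and fix any censoring law, which may be known. Suppose that
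\[
\text{\rm(i)}\ \ k\le\frac\Lambda2\ \text{ and }\ \varepsilon\le\frac1{32},
\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \varepsilon\le\frac1{16}\Big(\frac{\Lambda\wedge k}{20k}\Big)^{k/2}.
\]
If a method based on a sequential trial with $n$ patients has expected regret at most $\varepsilon$ for all laws satisfying Condition \ref{cond}, then
\[
n\ge\frac1{512\,G\varepsilon^2}\Big\{\frac{(K-1)M}{20k}\Big\}^k .
\]
\end{theorem}

Let $n_{\rm unif}$ and $n_{\rm seq}$ be the least sample sizes of a uniform and a sequential trial for which some method has expected regret at most $\varepsilon$ for all laws satisfying Condition \ref{cond}. Put
\[
\kappa=\min\Big\{M,\ \Lambda+\frac{\ell}{\log(e+\ell/\Lambda)}\Big\},\qquad B=\Big(\frac{eKM}{\kappa}\Big)^{\kappa}.
\]

\begin{corollary}\label{cor}
{\rm(a)} For $1\le\Lambda\le M$ and $\varepsilon\le1/256$,
\[
c_2\frac{B^{1/240}}{G\varepsilon^2}\le n_{\rm seq}\le n_{\rm unif}\le c_3\frac{pB^{11}}{G\varepsilon^2}\log\frac{p}{G\varepsilon}.
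\]
For fixed $K$, $p$ and $G$, the following hold for both kinds of trial.
\begin{enumerate}
\item[(b)] Fix $\varepsilon\le1/32$ and let $\Lambda=\Lambda_M\in[1,M]$. The least sample size is bounded by a polynomial in $M$ if and only if $\Lambda_M$ is bounded.
\item[(c)] Fix $\Lambda$, and let $n$ be the least sample size. The lower and upper limits of $\log n/\log M$ as $M\to\infty$ are both $(2+o(1))\ell/\log\ell$ as $\varepsilon\to0$.
\item[(d)] Fix $\Lambda$ and $\alpha\ge1$. If $M\asymp(\log n)^\alpha$, the minimax regret is $n^{-1/(2\alpha)+o(1)}$.
\end{enumerate}
\end{corollary}

By part (c), Theorem \ref{main}(a) attains the optimal leading exponent in polynomial time. By part (d), regret $n^{-1/2+o(1)}$ is possible with $M=\lceil10\log_Kn\rceil$ uniformly randomized stages. In such a trial, the probability that even one patient follows a given regime throughout is at most $n^{-9}$.

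Condition \ref{cond} does not make the optimization easy for the usual methods. Backward induction and stage-by-stage improvement can stop at a constant regret even with infinite data (Remark \ref{rem}). The condition also cannot be relaxed to a bound on the total divergence.

\begin{proposition}\label{hard}
Let $K=2$, with no covariates or censoring. Suppose only that the divergences in Condition \ref{cond}, maximized over $a$, have sum at most $3$ along every path. Unless $\mathrm{NP}=\mathrm{RP}$, no method running on a randomized Turing machine in time polynomial in $M$ has expected regret at most $1/4$ for all such laws, whatever sequential trial it uses.
\end{proposition}

\section{Implementation}\label{sec:5}

The algorithm takes $\varepsilon$, $\Lambda$ and $G_0$ as inputs and sets $k=k_\varepsilon$. The constants $n_0,Q,s,\eta,M_0$ do not depend on $M$. They and the sample sizes $n_1,n_2$ are chosen in Section \ref{pf:main}. Put $z_t=t/(2kKQ)$ for $t\in[k]$, and let $\lambda_{jt}$ solve the Vandermonde system
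\begin{equation}\label{vander}
\sum_{t=1}^k\lambda_{jt}z_t^{\,i-1}=I(i=j),\qquad i,j\in[k].
\end{equation}

\noindent\rule{\textwidth}{0.4pt}\\
\textbf{Implementation:} Gradient summaries and a shortlist of regimes
\begin{enumerate}
\item (Pilot) Randomize $n_0$ patients uniformly. For each $m$, list one rule of $\D_m$ for every labeling that $\D_m$ induces on the observed values of $H_m$. Repeat rules so that each list has length $Q$. If $M<M_0$, take all listed regimes as the shortlist and go to Step 4.

\item (Gradients) Draw independent uniform sign vectors $x_1,\dots,x_s\in\{\pm1\}^{MQ}$. For $j\in[k]$ and $l\in[s]$, estimate $Gv_j(x_l)$ by $\hat v_{jl}$ as follows.
\begin{enumerate}
\item For each $y=z_tx_l$, randomize $n_1$ new patients by \eqref{tilt}. Let $\hat g(y)$ have as its $(m,q)$ coordinate their average of $\tilde UZ_{mq}/\{K\pi^y_m(A_m\mid H_m)\}$. Set $\hat v_{jl}=M^{j/2}\sum_t\lambda_{jt}\hat g(z_tx_l)$.
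\item Alternatively, randomize $n_1$ new patients uniformly. With $N_{lm}=\sum_q(x_l)_{mq}Z_{mq}$, set
\[
(\hat v_{jl})_{mq}=M^{j/2}\,\mathbb P_{n_1}\Big(\tilde UZ_{mq}\sum_{J\not\ni m,\ |J|=j-1}\ \prod_{m'\in J}N_{lm'}\Big).
\]
\end{enumerate}

\item (Shortlist) Define
\[
\sigma_{mq}=(sM)^{-1/2}\{(\hat v_{jl})_{mq}\}_{j,l}\in\mathbb R^{ks},\qquad
\rho_J=\sum_{m\in J}\max_q\|\sigma_{mq}\|,\qquad\rho=\rho_{[M]}.
\]
The \emph{summary} of a choice of rules $(q_m)_{m\in J}$ is $\sum_{m\in J}\sigma_{mq_m}$. Arrange the stages as the leaves of a binary tree of height $h=\lceil\log_2M\rceil$, and keep all $Q$ rules at each leaf. At a node covering the stages $J$, combine the choices kept by its two children in all ways. Greedily keep a maximal subset whose summaries are more than $\eta\rho_J/h$ apart. At the root, thin once more with threshold $\eta\rho$. The remaining regimes form the shortlist.

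\item (Comparison) In version (a), treat $n_2$ new patients by each regime on the shortlist, and return the regime with the largest average of $\tilde U$. In version (b), randomize $n_2$ new patients uniformly, and maximize $\mathbb P_{n_2}(\tilde UW_k^d)$ over the shortlist.
\end{enumerate}
\noindent\rule{\textwidth}{0.4pt}

\section{Discussion}\label{sec:6}

We have shown that, under weak stagewise effects, the best multicategory regime in a misspecified class can be approached without an outcome model and without exponential cost in the number of stages. The survival probability is close to a low-degree polynomial in the rules, and that polynomial nearly depends on only a bounded number of linear summaries.

The results have several limits. The constant in Theorem \ref{main} is far too large for practical use, and we report no numerical study. Condition \ref{cond} with bounded $\Lambda$ excludes a state that accumulates dose without noise, and it excludes a volatility set directly by the current treatment. We assume investigator-controlled randomization and independent censoring, so observational studies are not covered. Our features use covariates only, whereas those of \citet{xue} may also use past treatments.

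Two gaps remain. The sample size exponent is determined only to leading order as $\varepsilon\to0$. Also, for uniform trials we do not know whether polynomial time is compatible with the optimal exponent. The instances in Theorem \ref{lower} resemble planted parity problems, which suggests that it may not be.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material}

\section{Proofs of Lemma \ref{key} and Theorem \ref{upper}}

\begin{lemma}\label{mart}
Let $\xi_1,\dots,\xi_M$ be bounded martingale differences with conditional variances at most $v$. For any constants $a_J$,
\[
E\Big(\sum_{J\subseteq[M]}a_J\prod_{m\in J}\xi_m\Big)^2\le\sum_{J\subseteq[M]}a_J^2v^{|J|}.
\]
\end{lemma}

\begin{proof}
Write the sum as $f_0+\xi_Mf_1$, where $f_0$ and $f_1$ involve only $\xi_1,\dots,\xi_{M-1}$. Its second moment is at most $Ef_0^2+vEf_1^2$. Now use induction on $M$.
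\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Let $1+\xi_m(a)$ be the density of $P_m(\cdot\mid L_m,a)$ with respect to $\bar P_m(\cdot\mid L_m)$, evaluated at $L_{m+1}$. In a uniform trial, the joint law of states and treatments is the law of a path with kernels $\bar P_m$, multiplied by $\prod_m[\{1+\xi_m(A_m)\}/K]$. Given the whole path, the treatments are therefore independent, and $Z_m^d$ has conditional mean $\xi_m^d=\xi_m(d_m(H_m))$. Since $U$ is a function of the path,
\begin{equation}\label{latent}
\mu_J(d)=E\Big(U\prod_{m\in J}\xi_m^d\Big).
\end{equation}
Given $L_m$, the variable $\xi^d_m$ has mean zero and, by Condition \ref{cond}, variance at most $\Lambda/M$.

Let $u$ be the sum in the statement, and put $f=\sum_{J\neq\emptyset}(M/\Lambda)^{|J|}\mu_J(d)\prod_{m\in J}\xi_m^d$. Then $Ef=0$, and $Ef^2\le u$ by Lemma \ref{mart}. By \eqref{latent}, $u=E\{(U-1/2)f\}\le\sqrt u/2$, so $u\le1/4$. Finally, the Cauchy--Schwarz inequality gives
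\[
\sum_{|J|>k}|\mu_J(d)|\le\frac12\Big\{\sum_{j>k}\binom Mj(\Lambda/M)^j\Big\}^{1/2}\le\frac{b_k}2I(k<M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
On $n$ points, a rule in $\D_m$ is determined by the signs of $N=nK(K-1)/2$ linear forms in fewer than $Kp$ variables. Counting zero as a sign, there are at most $\sum_{i\le Kp}2^i\binom Ni\le(2N+1)^{Kp}$ patterns. Hence
\begin{equation}\label{growth}
\D_m\text{ induces at most }(nK^2)^{Kp}\text{ labelings of }n\text{ points}.
\end{equation}

Let $f_d=\tilde UW_k^d$. The $Z_m^d$ are martingale differences, bounded by $K-1$ and with conditional variance $K-1$. Thus $|f_d|\le D_k$, and $Ef_d^2\le GD_k$ by Lemma \ref{mart} and independent censoring. Put $\mathcal H=\log2+MKp\log(nK^2)$, and let $\mathcal R$ be the expected supremum of the absolute Rademacher average of the $f_d$. Symmetrization and contraction \citep[Chapter 11]{blm} give $E\sup_d\mathbb P_nf_d^2\le GD_k+8D_k\mathcal R$. By \eqref{growth} and the sub-Gaussian maximal inequality,
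\[
\mathcal R^2\le\frac{2\mathcal H}n(GD_k+8D_k\mathcal R),
\qquad\text{so}\qquad
\frac{\mathcal R}G\le\sqrt{2u}+16u,\quad u=\frac{D_k\mathcal H}{nG}.
\]
Since $Ef_d=GS_k(d)$, Lemma \ref{key} and symmetrization give
\[
E\,\Reg(\hat d_k)\le\frac2GE\sup_d|\mathbb P_nf_d-Ef_d|+b_kI(k<M)\le\frac{4\mathcal R}G+b_kI(k<M).
\]
For $u\le1$ the first term is at most $70\sqrt u$. For $u>1$ the theorem holds because regret is at most one.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{pf:main}

Constants in $O(\cdot)$ depend only on $\varepsilon,\Lambda,K,p,G_0$. Put $\delta=\varepsilon G_0/(30k)$, and fix $d^*\in\D$ with $\Reg(d^*)\le\varepsilon/10$.

\paragraph{The pilot lists contain a good regime.}
For two regimes $d,d'$, let
\[
p_m=P\{T>t_{m-1},\ d_m(H_m)\ne d'_m(H_m)\},\qquad\bar p=M^{-1}\sum_mp_m.
\]
We first show that
\begin{equation}\label{sens}
|S(d)-S(d')|\le2\Lambda^{1/2}e^{\Lambda/4}\,\bar p^{\,1/4}.
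\end{equation}
Let $\Pi_m=\prod_{i\le m}(1+\xi_i^d)$, define $\Pi'_m$ in the same way from $d'$, and put $X_m=(\Pi_m\Pi'_m)^{1/2}$ with $X_0=1$. Both $E\Pi_m^2$ and $E\Pi_m'^2$ are at most $(1+\Lambda/M)^m\le e^\Lambda$, so $EX_m^2\le e^\Lambda$.

We have $E(X_m\mid L_m)=X_{m-1}(1-\mathrm h_m^2/2)$, where $\mathrm h_m$ is the Hellinger distance between the transitions under $d_m(H_m)$ and $d'_m(H_m)$. This distance vanishes outside the event defining $p_m$. On that event $\mathrm h_m^2\le4\Lambda/M$, by $\mathrm h^2\le\chi^2$ and the triangle inequality. Telescoping and the Cauchy--Schwarz inequality give
\[
1-EX_M=\frac12\sum_mE(X_{m-1}\mathrm h_m^2)\le\frac{2\Lambda}M e^{\Lambda/2}\sum_mp_m^{1/2}\le2\Lambda e^{\Lambda/2}\bar p^{\,1/2}.
\]
By \eqref{latent}, $|S(d)-S(d')|\le E|\Pi_M-\Pi'_M|/2\le\{2(1-EX_M)\}^{1/2}$. This proves \eqref{sens}.

By \eqref{growth} we may take $Q=(n_0K^2)^{Kp}$. Let $d^\circ$ be a listed regime that agrees with $d^*$ on all observed pilot histories. We use the following bound of \citet{blumer}. If a class of events has at most $N$ traces on any $2n_0$ points, then the probability that some member of probability greater than $u$ misses $n_0$ independent points is at most $2N2^{-n_0u/2}$.

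Apply it to the events $\{Y>t_{m-1},\ r(H_m)\ne d_m^*(H_m)\}$ for $r\in\D_m$, and integrate over $u$. Since $C$ is independent and $P(C>t_{m-1})\ge G_0$, the pair $(d^*,d^\circ)$ has $Ep_m=O\{\log(2n_0)/n_0\}$ for every $m$. By \eqref{sens} and Jensen's inequality, we can choose $n_0=O(1)$ so that
\begin{equation}\label{pilot}
E|S(d^*)-S(d^\circ)|\le\varepsilon/10.
\end{equation}
From now on we condition on the pilot sample. Set
\[
\beta=k(3Q\Lambda)^k,\qquad s=\lceil\beta^2/\delta^4\rceil,\qquad\eta=\delta/(2\sqrt{k\beta}).
\]

\paragraph{Gradients at random signs control all differences in survival.}
Write $\Phi(y)=\sum_R\mu_Ry^R$, where $R\subseteq[M]\times[Q]$ and $y^R=\prod_{i\in R}y_i$. Here $\mu_R=0$ if $R$ contains two indices of one stage. Averaging Lemma \ref{key} over a uniformly chosen listed regime gives
\begin{equation}\label{frob}
\sum_{|R|=j}\mu_R^2\le(Q\Lambda/M)^j,\qquad j\ge1.
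\end{equation}
Distinct monomials in uniform signs are orthonormal, so
\begin{equation}\label{grad}
E_x\|\nabla\Phi_j(x)\|^2=j\sum_{|R|=j}\mu_R^2\le j(Q\Lambda/M)^j.
\end{equation}
Bonami's lemma states that $Ef^4\le9^r(Ef^2)^2$ for a polynomial $f$ of degree at most $r$ in uniform signs \citep[Section 9.1]{odonnell}. Apply it to each coordinate of $v_j(x)$ and use Minkowski's inequality. For $j\le k$ this gives
\begin{equation}\label{fourth}
\{E_x\|v_j(x)\|^4\}^{1/2}\le3^{j-1}E_x\|v_j(x)\|^2\le\beta .
\end{equation}

For any vector $w$, the function $y\mapsto\ip{\nabla\Phi_j(y)}w$ is multilinear and homogeneous of degree $j-1$. The sum of its squared coefficients equals $E_x\ip{\nabla\Phi_j(x)}w^2$. Since $\sum_{|R|=j-1}(y^R)^2\le\|y\|^{2(j-1)}$, the Cauchy--Schwarz inequality yields
\[
\ip{\nabla\Phi_j(y)}w^2\le\|y\|^{2(j-1)}E_x\ip{\nabla\Phi_j(x)}w^2 .
\]
For listed regimes $d,d'$, take $w=\{e(d)-e(d')\}/\sqrt M$, so that $\|w\|^2\le2$. On the segment from $e(d')$ to $e(d)$ we have $\|y\|^2\le M$. Integrating along it gives
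\begin{equation}\label{lip}
|S_k(d)-S_k(d')|\le\sum_{j=1}^k(w^\top\Gamma_jw)^{1/2},\qquad\Gamma_j=E_x\{v_j(x)v_j(x)^\top\}.
\end{equation}
Let $\tilde\Gamma_j=s^{-1}\sum_lv_j(x_l)v_j(x_l)^\top$. By \eqref{fourth}, its Frobenius error satisfies
\begin{equation}\label{gram}
E\|\tilde\Gamma_j-\Gamma_j\|_F\le\{E_x\|v_j(x)\|^4/s\}^{1/2}\le\delta^2 .
\end{equation}

\paragraph{The gradients are estimated accurately.}
We choose $M_0\ge2$ and $n_1$ so that, for $M\ge M_0$,
\begin{equation}\label{est}
E\|\hat v_{jl}-Gv_j(x_l)\|^2\le\delta^2 ,
\end{equation}
where the expectation includes the draw of $x_l$.

Consider version (a). The likelihood ratio of the trial \eqref{tilt} to the uniform trial is $\prod_mK\pi_m^y(A_m\mid H_m)$, which is the product in \eqref{Phi}. Differentiating \eqref{Phi} thus shows that $\hat g(y)$ is unbiased for $G\nabla\Phi(y)$. Each summand is bounded by $2K$, so
\[
E\|\hat g(y)-G\nabla\Phi(y)\|^2\le4K^2MQ/n_1.
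\]
Next, $\nabla\Phi(zx)=\sum_{i\ge1}z^{i-1}\nabla\Phi_i(x)$. By \eqref{vander},
\[
M^{j/2}\sum_t\lambda_{jt}\nabla\Phi(z_tx)-v_j(x)=M^{j/2}\sum_t\lambda_{jt}\sum_{i>k}z_t^{\,i-1}\nabla\Phi_i(x).
\]
Terms of different degrees are orthogonal and $z_t\le1$. If $M\ge2Q\Lambda$, then \eqref{grad} bounds the mean squared norm of each inner sum by $\sum_{i>k}i(Q\Lambda/M)^i=O(M^{-k-1})$. The left side of \eqref{est} is therefore $O(M^{-1}+M^{k+1}/n_1)$. So \eqref{est} holds with $M_0=O(1)$ and $n_1=O(M^{k+1})$.

In version (b), $\hat v_{jl}$ is unbiased given $x_l$. The $N_{lm}$ are martingale differences bounded by $KQ$, and $|\tilde UZ_{mq}|\le K$. By Lemma \ref{mart}, the variable averaged in Step 2(b) has second moment $O(M^{j-1})$. Summing over $MQ$ coordinates and multiplying by $M^j$ bounds the left side of \eqref{est} by $O(M^{2j}/n_1)$. So $n_1=O(M^{2k})$ suffices.

Let $\sigma(d)=(sM)^{-1/2}\{\ip{\hat v_{jl}}{e(d)}\}_{j,l}$, which is the summary of $d$ in Step 3. With $w$ as above and $G\le1$,
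\[
G(w^\top\Gamma_jw)^{1/2}\le\Big(\frac1s\sum_l\ip{\hat v_{jl}}w^2\Big)^{1/2}
+\Big(\frac2s\sum_l\|\hat v_{jl}-Gv_j(x_l)\|^2\Big)^{1/2}+\big(2\|\tilde\Gamma_j-\Gamma_j\|_F\big)^{1/2}.
\]
The first term is at most $\|\sigma(d)-\sigma(d')\|$. The other two do not depend on $d$ or $d'$. By \eqref{lip}, \eqref{gram} and \eqref{est}, there is a random variable $\zeta$ with $E\zeta\le3k\delta$ such that, simultaneously for all listed $d,d'$,
\begin{equation}\label{summary}
G|S_k(d)-S_k(d')|\le k\|\sigma(d)-\sigma(d')\|+\zeta .
\end{equation}

\paragraph{The shortlist is short and contains a good regime.}
At a node covering $J$, every discarded choice has a summary within $\eta\rho_J/h$ of a kept one. Summaries add across children, and the values $\rho_J$ at one depth sum to at most $\rho$. The errors over all depths thus sum to at most $\eta\rho$. After the final thinning, the shortlist contains some $d'$ with $\|\sigma(d^\circ)-\sigma(d')\|\le2\eta\rho$.

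By the Cauchy--Schwarz inequality, $\rho^2\le s^{-1}\sum_{j,l}\|\hat v_{jl}\|^2$. Then \eqref{fourth} and \eqref{est} give $E\rho\le\sqrt k(\sqrt\beta+\delta)\le2\sqrt{k\beta}$. By \eqref{summary},
\begin{equation}\label{short}
G\,E|S_k(d^\circ)-S_k(d')|\le5k\delta .
\end{equation}
The summaries at a node lie in a ball of radius $\rho_J$ in $\mathbb R^{ks}$. By a volume comparison, each internal node keeps at most $(1+2h/\eta)^{ks}$ choices, and the shortlist has at most $(1+2/\eta)^{ks}$ members. If $M<M_0$, then \eqref{short} holds with $d'=d^\circ$, and the shortlist has at most $Q^{M_0}$ members. In either case its size is at most some $N_0=O(1)$.

\paragraph{The final comparison.}
Take $n_2=\lceil N_0/\delta^2\rceil$ in version (a) and $n_2=\lceil N_0D_k/\delta^2\rceil=O(M^k)$ in version (b). Given the shortlist, Step 4 compares unbiased estimates of $GS(d)$ in (a) and of $GS_k(d)$ in (b). Each has variance at most $\delta^2/N_0$, so the largest error has mean at most $\delta$. Combine this with \eqref{short}, and apply Lemma \ref{key} to $d^\circ,d'$ in (a) or to $d^\circ,\hat d$ in (b). In both cases,
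\[
E\{S(d^\circ)-S(\hat d)\}\le b_k+(5k+2)\delta/G\le\varepsilon/2+7\varepsilon/30 .
\]
With \eqref{pilot} and the choice of $d^*$, this gives $E\,\Reg(\hat d)\le\varepsilon$.

\paragraph{Cost.}
Version (a) uses at most $n_0+ksn_1+N_0n_2=O(M^{k+1})$ patients, and version (b) uses $n_0+n_1+n_2=O(M^{2k})$. At each stage, Step 1 tests at most $K^{n_0}$ systems of linear inequalities of bounded size, so it costs $O(M)$ in total. Step 3 costs $M$ times a fixed power of $\log M$, which is $O(M^2)$. Steps 2 and 4 cost $O(M)$ per patient. In Step 2(b), this uses the recursion $\mathrm e_j^{(-m)}=\mathrm e_j-N_{lm}\mathrm e_{j-1}^{(-m)}$, where $\mathrm e_j$ and $\mathrm e_j^{(-m)}$ are the elementary symmetric polynomials of $N_{l1},\dots,N_{lM}$ with and without the $m$th variable. \qed

\section{Proof of Theorem \ref{lower}}\label{pf:lower}

\paragraph{A family of laws.}
Let the covariates be constant, so that a regime is a schedule $a\in[K]^M$. Every schedule belongs to $\D$, because the first feature is $1$. For a planted schedule $a^*$, put $u_m=\ip{\bm V_{a_m}}{\bm V_{a^*_m}}$. Let $E_*$ denote the average over a uniform $a^*$. For each fixed $a$, the $u_m$ are independent under $E_*$, with mean zero and variance $1/(K-1)$.

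At stage $m$, the hidden state acquires a mark $\omega_m$. Given treatment $a_m$ and independently of the past, the mark equals $\pm1$ with probabilities $\gamma(1\pm\theta u_m)/2$, and it equals $0$ otherwise. Here $\gamma,\theta\in(0,1]$. Nobody dies before $\tau$. Given all marks, $T=\infty$ with probability $\{1+\lambda g(\omega)\}/2$, and $T=\tau$ otherwise, where $|g|\le1$ and $0\le\lambda\le1$.

Averaged over treatments, the marks $\pm1$ have probability $\gamma/2$ each. The divergence in Condition \ref{cond} is therefore $\gamma\theta^2u_m^2$. This remains true at the last stage, since survival depends on treatment only through the marks. So the condition holds if $\gamma\theta^2\le\Lambda/M$.

Let $F(a,a^*)$ be the mean of $g(\omega)$ under $a$, so that $S(a)=\{1+\lambda F(a,a^*)\}/2$. We will find $f>0$ and $v$ such that, for all $a$ and $a^*$,
\begin{equation}\label{planted}
|F(a,a^*)|\le F(a^*,a^*)=f,\qquad E_*F(a,a^*)=0,\qquad E_*F(a,a^*)^2\le v,
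\end{equation}
and
\begin{equation}\label{goal}
f\ge16\varepsilon,\qquad f^2/v\ge\{(K-1)M/(20k)\}^k.
\end{equation}

\paragraph{These properties imply the theorem.}
Take $\lambda=8\varepsilon/f\le1/2$. Let $\mathsf P_{a^*}$ be the joint law of the data and the output $\hat a$. Let $\mathsf P_0$ be the same law for $\lambda=0$, which does not depend on $a^*$. The assignment and censoring mechanisms are the same under both laws. The only difference is in the survival indicator of patients with $C\ge\tau$.

For $|t|\le1/2$, the Kullback--Leibler divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}((1+t)/2)$ is $-\frac12\log(1-t^2)\le t^2$. Let $A^{(i)}$ and $C^{(i)}$ be the schedule and censoring time of patient $i$. The chain rule gives
\[
E_*\mathrm{KL}(\mathsf P_0\|\mathsf P_{a^*})\le\lambda^2\sum_{i=1}^nE_{\mathsf P_0}\big\{I(C^{(i)}\ge\tau)\,E_*F(A^{(i)},a^*)^2\big\}\le nG\lambda^2v .
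\]
Suppose that $nG\le f^2/(512\varepsilon^2v)$. Then this bound is at most $1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

The regret is $\lambda\{f-F(\hat a,a^*)\}/2$, which lies in $[0,\lambda f]$. Its mean under $\mathsf P_0$ and $E_*$ is $\lambda f/2$. Its mean under $\mathsf P_{a^*}$ and $E_*$ is therefore at least $\lambda f/4=2\varepsilon$, a contradiction. The theorem now follows from \eqref{goal}.

\paragraph{Case (i).}
Take $\theta=1$ and $\gamma=2k/M\le\Lambda/M$. Let $g$ be the product of the first $k$ nonzero marks, or $0$ if there are fewer than $k$. Let $q_J\le\gamma^k$ be the probability that these marks occur at the stages $J$. It does not depend on the treatments, and
\[
F=\sum_{|J|=k}q_J\prod_{m\in J}u_m.
\]
Hence \eqref{planted} holds with $f=\sum_Jq_J$ and $v=f\gamma^k(K-1)^{-k}$. The number of nonzero marks has mean $2k$ and variance at most $2k$. By Cantelli's inequality, $1-f\le2k/\{2k+(k+1)^2\}\le1/3$. This gives \eqref{goal}.

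\paragraph{Case (ii).}
Take $\gamma=1$ and $\theta^2=(\Lambda\wedge k)/M$. Choose $k$ disjoint blocks $J_1,\dots,J_k$, each of $N=\lfloor M/k\rfloor\ge M/(2k)$ stages. Then $\theta^2N\le1$. With $\psi=N^{-1/2}$, set
\[
g=\prod_{i=1}^kg_i,\qquad g_i=\sin\Big(\psi\sum_{m\in J_i}\omega_m\Big).
\]
Then $F=\prod_iF_i$, where $F_i=\mathrm{Im}\prod_{m\in J_i}(\cos\psi+\sqrt{-1}\,\theta u_m\sin\psi)$.

Both the modulus and the absolute argument of this product are largest when all $u_m=1$. The modulus is then at least $\cos^N\psi\ge\{1-1/(2N)\}^N\ge1/2$. The argument is then $N\arctan(\theta\tan\psi)$. By concavity of $\arctan$ and convexity of $\tan$,
\[
\theta\sqrt N\le N\arctan(\theta\tan\psi)\le\theta\sqrt N\tan1<\pi/2 .
\]
Thus $|F_i|$ is maximized at $a=a^*$, where $F_i$ has a value $f_1\ge\theta\sqrt N/\pi$.

Expand $g_i=\sum_J\hat g_J\prod_{m\in J}\omega_m$. Since $g_i$ is odd and bounded by one, $\hat g_\emptyset=0$ and $\sum_J\hat g_J^2\le1$. Now $F_i=\sum_J\hat g_J\theta^{|J|}\prod_{m\in J}u_m$, so $E_*F_i=0$ and $E_*F_i^2\le\theta^2/(K-1)$. The blocks are independent under $E_*$. Hence \eqref{planted} holds with $f=f_1^k$ and $v=\{\theta^2/(K-1)\}^k$. Finally, $2\pi^2<20$ gives
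\[
f_1^2\ge\frac{\theta^2M}{20k}=\frac{\Lambda\wedge k}{20k},
\]
which proves \eqref{goal}. \qed

\begin{remark}\label{rem}
In case (ii), take $K=k=2$, $M$ even and $\lambda=1$, with $J_1$ the first half of the stages. Replace $g$ by $(g_1g_2+f_1g_1/2-f_1g_2/4)/2$. Each $F_i$ is strictly increasing in the signs $u_m$ of its block. Backward induction optimizes one rule at a time, with earlier treatments uniform and later rules fixed. It sets all $u_m=-1$, which gives $F=3f_1^2/8$, and no change at a single stage improves this. The schedule $a^*$ gives $F=5f_1^2/8$. The regret is therefore at least $f_1^2/8\ge1/320$.
\end{remark}

\section{Proofs of Corollary \ref{cor} and Proposition \ref{hard}}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Put $u=\ell/\Lambda$ and $\kappa_0=\Lambda+\ell/\log(e+u)$. Since $1\le\log(e+u)\le\sqrt{e+u}$,
\[
\kappa_0/\Lambda\ge(1+u)/\sqrt{e+u}\ge\sqrt{e+u}/e.
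\]
For $k\ge\Lambda$, Chernoff's method gives $b_k^2\le(e\Lambda/k)^k$. For $k\ge8\kappa_0$, this is at most $(e+u)^{-k/2}\le\varepsilon^4\le\varepsilon^2/4$. Hence $k=k_\varepsilon\wedge M$ is at most $9\kappa$. The function $t\mapsto(eKM/t)^t$ increases on $[1,M]$, so $D_k\le(eKM/k)^k\le B^9$ and $KM\le B$. By Theorem \ref{upper}, it suffices that $n/\log(nK^2)\ge4c_1^2pB^{10}/(G\varepsilon^2)$. This gives the upper bound.

For the lower bound, first let $\kappa<120$. Theorem \ref{lower}(ii) applies with $k=1$, and $B^{1/240}\le eKM$, which suffices. Otherwise take $k=\lfloor\kappa/120\rfloor\ge\kappa/240$. If $\kappa_0\le2\Lambda$, then case (i) applies. If $\kappa_0>2\Lambda$, then $k\le\ell/\{60\log(e+u)\}$, and
\[
\frac k2\log\frac{20k}{\Lambda\wedge k}\le\frac k2\{3+\log(e+u)\}\le\frac{\ell}{30}\le\ell-\log16,
\]
so case (ii) applies. In both cases $(K-1)M/(20k)\ge eKM/\kappa$, which gives the claim.

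(b) If $\Lambda_M$ is bounded, so is $k_\varepsilon$, and Theorem \ref{upper} gives a polynomial bound. If it is unbounded, then for each $k$, Theorem \ref{lower}(i) gives a lower bound of order $M^k$ for infinitely many $M$.

(c) Theorem \ref{upper} bounds the upper limit by $k_\varepsilon+1$. Theorem \ref{lower} bounds the lower limit by the largest $k$ satisfying (ii). Both are $(2+o(1))\ell/\log\ell$.

(d) Take $k=\lfloor\log n/(\alpha\log\log n)\rfloor$, which is below $M$ for large $n$. For every constant $c>0$,
\[
(cM/k)^k=n^{1-1/\alpha+o(1)},\qquad(c/k)^k=n^{-1/\alpha+o(1)}.
\]
Theorem \ref{upper} then gives the upper bound. For fixed $t>0$ and large $n$, the value $\varepsilon=n^{-1/(2\alpha)-t}$ satisfies Theorem \ref{lower}(ii). Regret at most $\varepsilon$ would require $n\ge n^{1+2t+o(1)}$, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hard}]
Consider systems of linear equations modulo $2$ with three variables per equation. By \citet{hastad}, it is NP-hard to distinguish systems in which a fraction at least $0.95$ can be satisfied from those in which at most $0.55$ can.

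Given such a system in $M$ variables, identify the two treatments with $0$ and $1$. Let the hidden baseline state be a uniformly chosen equation. The state records the treatments at the three stages appearing in that equation, and the patient survives past $\tau$ exactly when they satisfy it. The divergence is $1$ at these three stages and $0$ elsewhere. The value $S(a)$ is the fraction of equations satisfied by $a$, and each patient can be simulated in polynomial time.

In the first case, a method with expected regret at most $1/4$ returns a schedule with mean value at least $0.7$. Its value then exceeds $0.55$ with probability at least $1/3$. In the second case this never happens. The value can be computed exactly, so $\mathrm{NP}\subseteq\mathrm{RP}$.
\end{proof}

\end{document}
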